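# Conditional validity of multi-step conformal calibration characterizes linear autoregressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-step conformal methods calibrate the forecast errors at each horizon and attach the resulting thresholds to a point forecast. In an autoregression with additive i.i.d. noise, the ideal version of this construction is conditionally valid one step ahead, however nonlinear the dynamics. We ask when it remains valid further ahead. For continuous, possibly nonstationary autoregressions of order $d$, under mild conditions on the dynamics and for a class of innovations that includes Gaussian and contaminated Gaussian laws, validity at horizons up to $d+1$ holds if and only if the autoregression is linear. One tail at one level already forces linearity. Two-sided intervals still force it when the errors are divided by their true conditional standard deviation, and thresholds may vary over countably many regimes. With Gaussian innovations, constant conditional forecast variances also force linearity. Consequently, in nonlinear models, online calibration driven by miscoverage indicators has a conditional coverage gap that no learning rate or saturation function can remove.

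## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns past forecast errors into prediction intervals. Its guarantees are averages over forecast situations, and coverage conditional on the current situation cannot be obtained without assumptions (Lei and Wasserman, 2014). There is one familiar case in which the distinction disappears. If the error is independent of the predictors, its marginal quantiles are also its conditional quantiles. Optimal one-step forecasts of an autoregression with additive i.i.d. noise fall in this case.

Much of the time series literature concerns average coverage. Barber and Pananjady (2025) and Zhai et al. (2026) bound the marginal coverage error of split conformal prediction under dependence. Gibbs and Candès (2021) and Angelopoulos et al. (2023) obtain long-run coverage through feedback. Wang and Hyndman (2024) extend feedback calibration to several horizons with their MPID and AcMCP methods. They also express optimal multi-step errors as linear combinations of innovations, up to Taylor remainders that vanish for linear dynamics.

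Other methods adapt the interval to the current state. Lei et al. (2018) divide errors by a conditional measure of spread, Wu and Politis (2023) simulate future paths, and He and Yang (2026) estimate conditional quantiles of multi-step scores. The earlier work closest to ours is that of Yao and Tong (1994), whose small-noise expansions show how multi-step forecast variances depend on the initial state. For a first-order model with mean function $f$ and noise variance $\sigma^2$, the two-step variance at state $y$ is approximately $\sigma^2\{1+f'(f(y))^2\}$.

Thus linearity is sufficient for calibration to be conditionally valid, and nonlinearity can make it fail. We have found no work asking whether it must fail. Expansions do not settle this at a fixed noise level, where their remainders could cancel the state dependence. Indeed, Section 4 gives a nonlinear model whose two-step variance is exactly constant.

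Our answer has three parts. First, we characterize the autoregressions for which calibration is conditionally valid up to a given horizon. Validity at a single level forces the Taylor remainders of Wang and Hyndman to vanish, so their linear case has a converse. Second, for Gaussian innovations we obtain the same conclusion from conditional variances alone. Third, we derive a lower bound on the conditional coverage error of online calibration that is uniform in time and in the tuning of the feedback.

The main proof continues the coverage probability to complex values of the one-step forecast. A nonlinear forecast function then takes real values so large that coverage must be nearly zero. One step, the use of zero-free entire functions, is borrowed from Cramér's (1936) characterization of the normal law. Barnes et al. (2024) prove a rigidity result of similar flavor for posterior medians in Gaussian noise.

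## 2 Horizon-wise calibration of optimal forecasts

**Problem setup.** Consider the recursion
$$
y_t=f_t(y_{t-1},\dots,y_{t-d})+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1}
$$
A known path of exogenous predictors can be absorbed into $f_t$. The state is $\boldsymbol z_t=(y_t,\dots,y_{t-d+1})$, and $\mathcal F_t$ is the history through time $t$. Quantities conditional on $\boldsymbol z_t=z$ are defined for every $z\in\mathbb R^d$ by running (1) from $z$.

**Assumptions.** We assume the following, except in Section 4.2.

- **(A1)** Each $f_t$ is continuous, and $|f_t(z)|\le C_t(1+\|z\|)$.
- **(A2)** For each $t$, the function $f_t(w,\cdot)$ is nonconstant for a dense set of $w\in\mathbb R^{d-1}$.
- **(A3)** The innovations are i.i.d., independent of the past, and have mean zero. They have the law of $\varepsilon=\sigma Z+V$, where $\sigma>0$ and $Z\sim N(0,1)$ is independent of $V$. Moreover, $\mathbb E e^{c\varepsilon^2}<\infty$ for some $c>0$, and the characteristic function of $\varepsilon$ has no real zeros.

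Condition (A2) says that the last lag matters. Every nonconstant time-invariant $f$ that is additive or real-analytic satisfies it when $d$ is the true order. Condition (A3) holds for centered normal laws and their scale mixtures over a compact subset of $(0,\infty)$. It also allows skewness, since $V$ can be any bounded centered variable with an atom of mass above $1/2$.

**Forecasts and errors.** For $s<T$, let $\mu_{s,T}(z)=\mathbb E(y_T\mid \boldsymbol z_s=z)$. By (A1) and dominated convergence, this function is continuous and grows at most linearly. The optimal forecast, its error, and its conditional variance are
$$
\hat y_{t+h|t}=\mu_{t,t+h}(\boldsymbol z_t),\qquad e_{t+h|t}=y_{t+h}-\hat y_{t+h|t},\qquad v_{t,h}(z)=\mathbb E(e_{t+h|t}^2\mid \boldsymbol z_t=z).
$$

**Prediction intervals.** Fix $\alpha\in(0,1/2)$, an origin $t$, and a horizon $h$. Let $z\mapsto I(z)$ take values in a countable family of intervals. We consider two kinds of rule:

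- A *raw rule* issues $\hat y_{t+h|t}+I(\boldsymbol z_t)$. Each interval is bounded or is a half-line.
- A *standardized rule* issues $\hat y_{t+h|t}+v_{t,h}(\boldsymbol z_t)^{1/2}I(\boldsymbol z_t)$. Each interval is bounded.

A constant $I$ represents ordinary calibration with unlimited data. A half-line represents one tail, and a nonconstant $I$ allows separate calibration within regimes.

A rule is *conditionally valid* if its coverage given $\boldsymbol z_t=z$ equals $1-\alpha$ for every $z$. For constant $I$, coverage is continuous in $z$, and the state has full support. Hence a rule with constant $I$ and marginal coverage $1-\alpha$ is either conditionally valid or undercovers with positive probability.

## 3 Characterizing conditional validity

For $0\le r\le d$, call a function *$r$-affine* if it has the form
$$
a(z_{r+1},\dots,z_d)+\sum_{i=1}^r\phi_i(z_{r+1},\dots,z_d)\,z_i .
$$
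It has *constant slopes* if the $\phi_i$ are constant. A $d$-affine function is simply affine.

### 3.1 Coverage at a single level

**Proposition 1 (Conditionally valid calibration).** *Let $H\ge2$ and $r=\min\{d,H-1\}$.*

*(a) Conditionally valid raw rules exist at every origin and every horizon $h\le H$ if and only if every $f_t$ is $r$-affine with constant slopes.*

*(b) If conditionally valid standardized rules exist at every origin and every horizon $h\le H$, then every $f_t$ is $r$-affine. For Gaussian innovations, the converse holds.*

*In particular, when $H>d$, rules of either kind exist if and only if every $f_t$ is affine.*

*Proof.* See Appendix A2.

At horizon $H$, exactly $r$ of the lagged responses are unobserved. The condition in (b) therefore says that the first-order Taylor expansions in Proposition 1 of Wang and Hyndman (2024) are exact up to horizon $H$.

Under the condition in (a), the errors are fixed linear combinations of future innovations. So validity of one tail at one level, at each origin and horizon, implies that the entire error path up to horizon $H$ is independent of the past.

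For stable first-order models, any one horizon suffices.

**Proposition 2 (A single horizon).** *Let $d=1$ and $f_t=f$, where $f$ is Lipschitz and $|f(x)|\le\rho|x|+C$ for some $\rho<1$. If a raw or standardized rule is conditionally valid at some horizon $h\ge2$, then $f$ is affine.*

*Proof.* See Appendix A3.

### 3.2 Conditional forecast variances

**Proposition 3 (Homoskedastic multi-step errors).** *Let the innovations be Gaussian, $H\ge2$, and $r=\min\{d,H-1\}$. The functions $v_{t,h}$ are constant for all $t$ and all $h\le H$ if and only if every $f_t$ is $r$-affine with constant slopes.*

*Proof.* See Appendix A4.

With Gaussian noise, the state dependence found by Yao and Tong (1994) is therefore present at some horizon in every nonlinear model of our class. This requires neither small noise nor differentiability.

### 3.3 Consequences for online calibration

Suppose that $f_t=f$ and that the process is stationary. Call $h$ a *nonlinear horizon* if no raw rule is conditionally valid at $h$. If $f$ is not affine, Proposition 1 supplies such a horizon with $h\le d+1$. Under the additional conditions of Proposition 2, every $h\ge2$ is one. Write
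$$
\pi(z,q)=\mathbb P(e_{t+h|t}>q\mid\boldsymbol z_t=z).
$$

**Corollary 1.** *Let $h$ be a nonlinear horizon. For each integer $K\ge1$ there is $\kappa_K>0$ such that, for every $t$, every $\mathcal F_t$-measurable threshold $q$, and all $\mathcal F_{t-d}$-measurable thresholds $q_1,\dots,q_K$,*
$$
\mathbb E|\pi(\boldsymbol z_t,q)-\alpha|\ \ge\ \kappa_K-\mathbb E\min\Big\{1,\ \sigma^{-1}\min_{k\le K}|q-q_k|\Big\}.
$$
*Thresholds may be infinite, with equal thresholds at distance zero.*

*Proof.* See Appendix A5.

With a constant learning rate $\eta$, the MPID and AcMCP thresholds have the form
$$
q_{t+h|t}=q_0+\eta E_t+r_t(E_t)+\tilde s_t.
$$
Here $E_t$ is the running sum of miscoverage indicators, each centered at $\alpha$, $r_t$ is the saturation function, and $\tilde s_t$ is the score forecast. The difference $E_t-E_{t-d}$ takes at most $d+1$ values. Corollary 1 therefore gives
$$
\mathbb E|\pi(\boldsymbol z_t,q_{t+h|t})-\alpha|\ \ge\ \kappa_{d+1}-\mathbb E\min\{1,|\tilde s_t-\tilde s_{t-d}|/\sigma\},
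$$
where $\kappa_{d+1}$ does not depend on $t$, $\eta$, or $r_t$.

Only the scorecaster can close this gap. The AcMCP scorecaster estimates the conditional mean of the error, which is zero for optimal forecasts. If it converges in probability to this target, the last term vanishes and the gap remains.

## 4 Examples

### 4.1 Constant variance without conditional validity

Let $d=1$ and $f(y)=\cos(\tau y)$, and let $\varepsilon$ be an equal mixture of $N(0,1)$ and $N(0,100)$. Its characteristic function is $\chi(\tau)=(e^{-\tau^2/2}+e^{-50\tau^2})/2$, and (A3) holds. We have
$$
\operatorname{Var}f(m+\varepsilon)=\tfrac12\{1-\chi(\tau)^2\}+\tfrac12\{\chi(2\tau)-\chi(\tau)^2\}\cos(2\tau m).
$$
The difference $\chi(2\tau)-\chi(\tau)^2$ is negative for small $\tau>0$. It is positive at $\tau=1/2$, since $\chi(1)>0.3$ and $\chi(1/2)^2<0.2$. At a root in between, the two-step forecast variance is constant.

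Proposition 3 therefore does not extend to all laws satisfying (A3). Proposition 2 still applies, so no raw or standardized rule is conditionally valid at any $h\ge2$. Here a single coverage probability detects nonlinearity that the two-step variance misses.

### 4.2 The role of the assumptions

In each of the following first-order models, $f(m+\varepsilon)$ has the same law for all $m$ in the range of $f$. Thus $y_{t+h}$ is independent of $\mathcal F_t$ for $h\ge2$, and valid rules exist at every horizon although $f$ is nonlinear.

1. *Zeros of the characteristic function.* Take $f(y)=\frac12\sin y$ and $V$ uniform on $[-\pi,\pi]$.
2. *No Gaussian component.* Take the density proportional to $\min\{1,2-x\}$ on $[0,2]$, and center it. Before centering, its sine transform is proportional to $\int_1^2(1-\cos\tau a)\,da/\tau$, so its characteristic function has no real zeros. The density is flat on an interval of length one. Let $f$ be a smooth bump supported in the middle third of that interval, with $|f|\le1/3$.
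3. *Discontinuous dynamics.* Take Gaussian noise, with $f(y)=1$ for $|y|>1$ and $f(y)=-1$ otherwise.

Condition (A2) cannot be dropped either. For $|w|<1$, let $T_w$ be a continuous map that preserves $N(w/2,1)$ and folds $[2,3-|w|]$ over itself, fixing all other points. Such a map is obtained by conjugating a zigzag with slopes $3,-3,3$ by the distribution function. For $|w|\ge1$, let $T_w$ be the identity.

Take $f(z_1,z_2)=T_{z_2}(z_1)/2$ and standard normal noise. Whenever $|y_t|<1$, the conditional law of $y_{t+1}$ is $N(y_t/2,1)$, which $T_{y_t}$ preserves. The two-step error is therefore $N(0,5/4)$ at every state, but $f$ is not $1$-affine.

## 5 Conclusion and discussion

Within the class studied, calibration of optimal forecast errors is conditionally valid at every horizon only for linear autoregressions. Feedback, regime-specific thresholds, and standardization may reduce the conditional coverage error in a nonlinear model, but the raw and standardized rules cannot eliminate it. This supports using scorecasters that estimate conditional quantiles, for example by the methods of Wu and Politis (2023) or He and Yang (2026).

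The results establish a gap without quantifying it, and it can be small. For standard normal noise and $f(y)=\sin(\omega y)$, the law of $\omega(m+\varepsilon)$ modulo $2\pi$ is within $O(e^{-\omega^2/2})$ of uniform. The two-step gap is then at most of that order.

Three questions remain open: whether the characterization holds for heavy-tailed innovations, whether one horizon suffices when $d\ge2$, and whether a fixed-width interval with an arbitrary state-dependent center can have both tails conditionally exact in a nonlinear model.

## Appendix

### A1 Analytic continuation of coverage probabilities

The innovation density is $p(x)=\mathbb E\varphi_\sigma(x-V)$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. It is a positive Schwartz function bounded by $1/\sigma$. It extends to an entire function satisfying
$$
|p(x-m)|\le e^{(\operatorname{Im}m)^2/(2\sigma^2)}\,p(x-\operatorname{Re}m),\qquad x\in\mathbb R,\ m\in\mathbb C. \tag{2}
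$$
We repeatedly use the standard fact that an integral of entire functions is entire when the integral of their absolute values is locally bounded.

**Lemma 1.** *Let $u:\mathbb R\to\mathbb R$ be continuous with at most linear growth. Then $g(m)=\mathbb Eu(m+\varepsilon)$ extends to an entire function. If $g$ is affine, then $u=g$.*

*Proof.* The first claim follows from (2). If $g$ is affine, then $\mathbb E\varepsilon=0$ gives $\int(u-g)(x)p(x-m)\,dx=0$ for all real $m$. Take Fourier transforms of tempered distributions. The transform of $p$ is smooth and nowhere zero, so the transform of $u-g$ vanishes on all compactly supported test functions. Hence $u=g$. ∎

**Lemma 2.** *Let $g$ be entire and $A>0$. Suppose that $g(m)\le A(1+|m|)$ at every $m\in\mathbb C$ where $g(m)$ is real. Then $g$ is affine.*

*Proof.* Put $B=A(1+R)+1$. On $|m|<R$, the function $B-g$ omits $(-\infty,0]$. Its principal square root $\psi$ is therefore holomorphic with positive real part. For $|m|\le R/2$, Carathéodory's inequality gives $|\psi(m)-\psi(0)|\le2\operatorname{Re}\psi(0)$. Consequently,
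$$
|B-g(m)|\le9|B-g(0)|,\qquad |m|\le R/2.
$$
As $R$ is arbitrary, $|g(m)|=O(1+|m|)$. Liouville's theorem finishes the proof. ∎

Now fix $t$, $h\ge2$, and $w=(y_t,\dots,y_{t-d+2})$, which is empty if $d=1$. Constants below may depend on these choices. For real $m$, let $\mathbb P_m$ be the law obtained by setting $y_{t+1}=m+\varepsilon_{t+1}$ and continuing (1). Given $\boldsymbol z_t=(w,z_d)$, the future has law $\mathbb P_m$ with $m=f_{t+1}(w,z_d)$. Write
$$
Y=y_{t+h},\qquad g(m)=\mathbb E_mY,\qquad v(m)=\operatorname{Var}_mY.
$$

**Lemma 3.** *Let $\gamma>0$. Suppose that one of the following holds for uncountably many real $m$:*

*(i) $\mathbb P_m\{Y-g(m)\in I\}=\gamma$, where $I$ is a fixed bounded interval or half-line;*

*(ii) $\mathbb P_m\{Y-g(m)\in v(m)^{1/2}I\}=\gamma$, where $I$ is a fixed bounded interval.*

*Then $x\mapsto\mu_{t+1,t+h}(x,w)$ is affine.*

*Proof.* Iterating (A1) gives $|Y|\le C(1+|m|+\sum_{j\le h}|\varepsilon_{t+j}|)$. Hence, for suitable $c,C>0$ and all real $m$,
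$$
\mathbb P_m(|Y|\ge x)\le Ce^{-cx^2}\quad\text{whenever }x\ge C(1+|m|). \tag{3}
$$
For $k=1,2$, we have $\mathbb E_mY^k=\int\mathbb E(Y^k\mid y_{t+1}=x)\,p(x-m)\,dx$, and the conditional moment is $O(1+|x|^k)$. By (2), $g$ and $v$ extend to entire functions bounded by $Ce^{C|m|^2}$.

Write $Y=M+\varepsilon_{t+h}$. Since $h\ge2$, the last innovation is independent of $(M,y_{t+1})$. The density of $Y$ under $\mathbb P_m$ is thus
$$
\lambda(m,y)=\int\mathbb E\{p(y-M)\mid y_{t+1}=x\}\,p(x-m)\,dx.
$$
Applying (2) to both factors shows that $\lambda$ is entire on $\mathbb C^2$, with
$$
|\lambda(m,y)|\le\exp\Big\{\frac{(\operatorname{Im}m)^2+(\operatorname{Im}y)^2}{2\sigma^2}\Big\}\lambda(\operatorname{Re}m,\operatorname{Re}y). \tag{4}
$$

*Case (i).* By (4), the function $m\mapsto\int_I\lambda(m,g(m)+x)\,dx$ is entire. It equals $\gamma$ on an uncountable set, and therefore on all of $\mathbb C$. Whenever $g(m)$ is real, (4) yields
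$$
\gamma\le e^{|m|^2/(2\sigma^2)}\,\mathbb P_{\operatorname{Re}m}\{Y-g(m)\in I\}.
$$
Suppose that $I$ is bounded below. For large $A$, the inequality $g(m)>A(1+|m|)$ implies $g(m)+\inf I\ge A(1+|m|)/2$. By (3), it would then imply
$$
\gamma\le C\exp\Big\{\frac{|m|^2}{2\sigma^2}-\frac{cA^2}{4}(1+|m|)^2\Big\}.
$$
This is false for every $m$ once $A$ is large enough. Lemma 2 shows that $g$ is affine. If $I$ is bounded above instead, the same argument applies to $-g$. Lemma 1, with $u=\mu_{t+1,t+h}(\cdot,w)$, gives the conclusion.

*Case (ii).* We show that $v$ is constant, which reduces this case to (i). The function
$$
F(m,s)=s\int_I\lambda(m,g(m)+sx)\,dx
$$
is entire on $\mathbb C^2$. For real $m$ and $s>0$, it equals $\mathbb P_m\{Y-g(m)\in sI\}$. The product $\{F(m,s)-\gamma\}\{F(m,-s)-\gamma\}$ is even in $s$. It therefore equals $G(m,s^2)$ for an entire function $G$, and $G(m,0)=\gamma^2$.

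By hypothesis, $G(m,v(m))$ vanishes on an uncountable set, hence on $\mathbb C$. It follows that $v$ has no complex zeros. By Hadamard's factorization theorem, a zero-free entire function bounded by $Ce^{C|m|^2}$ is the exponential of a polynomial of degree at most two. On the real line, $\sigma^2\le v(m)\le C(1+m^2)$. Thus $\log v$ is a polynomial of at most logarithmic growth there, so it is constant. ∎

### A2 Proof of Proposition 1

*Sufficiency.* Let every $f_s$ be $r$-affine, with slopes $\phi_{s,i}$. For $j\le H$, the intercept and slopes of $f_{t+j}$ are known at time $t$. Subtracting conditional means in (1) gives
$$
e_{t+j|t}=\varepsilon_{t+j}+\sum_{i=1}^{\min\{r,j-1\}}\phi_{t+j,i}\,e_{t+j-i|t}. \tag{5}
$$
If the slopes are constant, each error has a continuous law that does not depend on the state. Valid rules of both kinds then exist. If the slopes vary but the innovations are Gaussian, each standardized error is conditionally $N(0,1)$, so valid standardized rules exist.

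For necessity, suppose that valid rules of either kind exist at every origin and every $h\le H$.

*Step 1: forecasts are affine in the latest observation.* Fix $t$ and $2\le h\le H$. Choose $w$ such that $f_{t+1}(w,\cdot)$ is nonconstant. Its range is a nondegenerate interval. The rule uses countably many intervals $I$, so one of them has coverage $1-\alpha$ under $\mathbb P_m$ for uncountably many $m$. By Lemma 3, $\mu_{t+1,t+h}(\cdot,w)$ is affine.

By (A2) and continuity, this holds for every $w$. Thus $\mu_{s,T}$ is $1$-affine whenever $1\le T-s\le H-1$.

*Step 2: passing to earlier lags.* We show by induction on $k\le r$ that $\mu_{s,T}$ is $k$-affine whenever $1\le T-s\le H-k$. Step 1 is the case $k=1$.

Assume the claim for some $k<r$, and let $1\le T-s\le H-k-1$. Then $\mu_{s,T}$, $\mu_{s-1,T}$, and $f_s=\mu_{s-1,s}$ are all $k$-affine. Write
$$
\mu_{s,T}(x,w)=a(w)+\theta(w)x,\qquad w\in\mathbb R^{d-1}.
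$$
The slope $\theta$ is continuous and does not depend on $w_1,\dots,w_{k-1}$. It is bounded because $\mu_{s,T}$ grows at most linearly. The tower property gives
$$
\mu_{s-1,T}(w,z_d)=a(w)+\theta(w)f_s(w,z_d). \tag{6}
$$
Choose $w^0,z_d,z_d'$ with $f_s(w^0,z_d)\ne f_s(w^0,z_d')$. Subtract the two versions of (6), and restrict $w$ to the line through $w^0$ in direction $w_k$. On this line,
$$
\theta L_1=L_2,
$$
where $L_1$ and $L_2$ are affine and $L_1\not\equiv0$.

If $L_1$ is constant, then $\theta$ is affine and bounded, hence constant on the line. Otherwise $L_1$ has a zero, which $L_2$ shares. Then $L_2$ is a multiple of $L_1$, and $\theta$ is again constant on the line.

By (A2) and continuity, $\theta$ does not depend on $w_k$ anywhere. Setting $z_d=0$ in (6) now shows that $a$ is jointly affine in $w_1,\dots,w_k$. Hence $\mu_{s,T}$ is $(k+1)$-affine, which completes the induction.

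Taking $k=r$ and $T-s=1$ shows that every $f_T$ is $r$-affine. This proves (b).

*Step 3: raw rules force constant slopes.* Let $2\le h\le r+1$, and suppose inductively that $\phi_{s,1},\dots,\phi_{s,h-2}$ are constant for every $s$. Given $\boldsymbol z_t=z$, equation (5) reads
$$
e_{t+h|t}=N+b(z)\varepsilon_{t+1}.
$$
Here $N$ is $\varepsilon_{t+h}$ plus a fixed linear combination of $\varepsilon_{t+2},\dots,\varepsilon_{t+h-1}$. The continuous function $b$ is a constant plus $\phi_{t+h,h-1}$, evaluated at distinct coordinates of $z$.

Fix an interval $I$ used by the rule. By (2), $x\mapsto\mathbb P(N+x\in I)$ extends to an entire function bounded by $e^{(\operatorname{Im}x)^2/(2\sigma^2)}$. Since $\mathbb Ee^{c\varepsilon^2}<\infty$, the function
$$
\Gamma_I(\beta)=\mathbb P(N+\beta\varepsilon_{t+1}\in I)
$$
extends analytically to a strip around $\mathbb R$.

If $I$ is bounded, the limits of $\Gamma_I$ at $\pm\infty$ are zero. If $I$ is a half-line, they are $\mathbb P(\varepsilon>0)$ and $\mathbb P(\varepsilon<0)$, in some order. In either case, one limit is at most $1/2<1-\alpha$. The equation $\Gamma_I(\beta)=1-\alpha$ therefore has at most countably many real solutions.

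There are countably many intervals $I$, so $b$ has countable range. Being continuous on $\mathbb R^d$, it is constant. Thus $\phi_{t+h,h-1}$ is constant for every $t$. Induction on $h$ proves (a). ∎

### A3 Proof of Proposition 2

Define $u_0(x)=x$, $g_j(m)=\mathbb Eu_j(m+\varepsilon)$, and $u_{j+1}=g_j\circ f$. Then $u_j$ is the $j$-step forecast function and is Lipschitz. Put $k=h-1$. Step 1 of Appendix A2, which uses one horizon at a time, gives $u_k(x)=a+bx$.

If $b=0$, then $g_{k-1}$ is constant on the range of $f$, a nondegenerate interval. By Lemma 1, $g_{k-1}$ and $u_{k-1}$ are constant everywhere. Repeating this argument makes $u_0$ constant, which is false. Hence $b\ne0$. It follows that $f$ is injective, and so monotone.

Let $x_0=x$ and $x_j=f(x_{j-1})+\varepsilon_j$. The chain rule gives $u_{j+1}'(x)=f'(x)\mathbb E_xu_j'(x_1)$ almost everywhere. Since $f'$ has constant sign,
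$$
|b|=\mathbb E_x\prod_{j=0}^{k-1}|f'(x_j)|\quad\text{for almost every }x.
$$
In particular, $|f'|>0$ almost everywhere. Therefore
$$
|g_{k-1}'(f(x))|=\mathbb E_x\prod_{j=1}^{k-1}|f'(x_j)|
$$
is positive for every $x$. It is also continuous and bounded. Set $J(x)=|b|/|g_{k-1}'(f(x))|$. This is a continuous version of $|f'|$, bounded above and away from zero.

Define $\mathcal Lu(x)=J(x)\mathbb E_xu(x_1)$ and $\mathcal K=\mathcal L^k/|b|$. Then
$$
\mathcal Ku(x)=\mathbb E_x\{Wu(x_k)\},\qquad W=|b|^{-1}\prod_{j=0}^{k-1}J(x_j).
$$
The weight $W$ is positive, uniformly bounded, and has mean one. So $\mathcal K$ is a Markov kernel. It commutes with $\mathcal L$, whence
$$
\mathcal KJ=\mathcal K\mathcal L1=\mathcal L\mathcal K1=J.
$$

The bound $|x_k|\le\rho^k|x|+kC+\sum_{j\le k}|\varepsilon_j|$ gives $\int|y|\,\mathcal K(x,dy)\le\rho^k|x|+C'$. By iteration and Markov's inequality, there is an $R$ such that, for each $x$, $\mathcal K^n(x,[-R,R])\ge1/2$ for all large $n$.

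Let $D=\sup J-J$, so that $D\ge0$, $\inf D=0$, and $\mathcal KD=D$. Suppose that $D\not\equiv0$. Since $x_k$ has a positive density, $D=\mathcal KD$ is positive everywhere. Thus $D\ge\delta>0$ on $[-R,R]$. Using $D=\mathcal K^nD$, we obtain $D\ge\delta/2$ everywhere, a contradiction.

Hence $|f'|$ is almost everywhere constant. A monotone Lipschitz function with this property is affine. ∎

### A4 Proof of Proposition 3

**Lemma 4.** *Let $u:\mathbb R\to\mathbb R$ be continuous with at most linear growth, and let $Z\sim N(0,1)$. If $\operatorname{Var}u(m+Z)$ equals a constant $c$ on a nondegenerate interval of $m$, then $u$ is affine.*

*Proof.* The functions $g(m)=\mathbb Eu(m+Z)$ and $G(m)=\mathbb Eu(m+Z)^2$ are entire, so $G=g^2+c$ on $\mathbb C$. We claim that, for some $M\ge2c$ and all integers $n\ge2$,
$$
|g(x+iy)|^2\le M\sqrt{n-1}\,(x^2+n)\,e^{y^2/n},\qquad x,y\in\mathbb R. \tag{7}
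$$
For $n=2$, this follows from $|g|^2\le|G|+c$ and the bound $|G(x+iy)|\le C(1+x^2)e^{y^2/2}$ supplied by (2).

For the induction we use Bargmann's (1961) isometry in the form
$$
G(m)=\sum_{k\ge0}\frac{g^{(k)}(m)^2}{k!}=\frac1\pi\iint|g(m+a+ib)|^2e^{-a^2-b^2}\,da\,db,\qquad m\in\mathbb R.
$$
The first equality is Parseval's identity for the Hermite expansion of $u(m+\cdot)$. The second follows by integrating the Taylor series of $g$ in polar coordinates.

Define
$$
S(m)=\frac1{\sqrt\pi}\int g(m+ib)g(m-ib)e^{-b^2}\,db.
$$
If (7) holds for $n$, then $S$ is entire and
$$
|S(x+iy)|\le M\sqrt{n-1}\,(x^2+n)e^{y^2/n}\,\frac1{\sqrt\pi}\int e^{-(1-1/n)b^2}db=M\sqrt n\,(x^2+n)e^{y^2/n}.
$$
Since $g$ is real on $\mathbb R$, the isometry says that
$$
G(m)=\frac1{\sqrt\pi}\int_{\mathbb R}S(a)e^{-(a-m)^2}\,da
$$
for real $m$. Both sides are entire, so it holds on $\mathbb C$.

For $m=x+iy$, move the contour to $\operatorname{Im}a=s$, where $s=ny/(n+1)$. This is permitted because $S$ grows at most quadratically on horizontal strips. Since $s^2/n+(y-s)^2=y^2/(n+1)$, we obtain
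$$
|G(x+iy)|\le M\sqrt n\,\big(x^2+n+\tfrac12\big)e^{y^2/(n+1)}.
$$
Adding $c\le M/2$ proves (7) for $n+1$.

Finally, take $n=2+\lceil y^2\rceil$ in (7). This gives $|g(m)|=O(1+|m|^{3/2})$, so $g$ is affine by Liouville's theorem. Lemma 1 shows that $u$ is affine. ∎

Sufficiency in Proposition 3 follows from (5). For necessity, let $2\le h\le r+1$. Suppose inductively that every $f_s$ is $(h-2)$-affine with constant slopes and intercept function $a_s$. This is vacuous when $h=2$.

With $w=(y_t,\dots,y_{t-d+2})$, substitution in (1) gives
$$
y_{t+h}=N+c(w)+u_w(y_{t+1}),\qquad u_w(x)=\beta x+a_{t+h}(x,w_1,\dots,w_{d-h+1}).
$$
Here $\beta$ is constant, $c(w)$ is known at time $t$, and $N$ is a fixed linear combination of $\varepsilon_{t+2},\dots,\varepsilon_{t+h}$. Hence
$$
v_{t,h}(w,z_d)=\operatorname{Var}N+\operatorname{Var}u_w(m+\varepsilon),\qquad m=f_{t+1}(w,z_d).
$$
After rescaling, Lemma 4 shows that $u_w$ is affine for every $w$ in the dense set from (A2). By continuity, it is affine for all $w$.

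The square of its slope is fixed by the constant $v_{t,h}$. The slope is continuous in $w$, so it is constant. Thus every $f_{t+h}$ is $(h-1)$-affine with constant slopes, which completes the induction. ∎

### A5 Proof of Corollary 1

Conditioning on all innovations except $\varepsilon_{t+h}$ shows that $\pi$ is $1/\sigma$-Lipschitz in its threshold. By dominated convergence, it is jointly continuous on $\mathbb R^d\times[-\infty,\infty]$. For deterministic $\boldsymbol q\in[-\infty,\infty]^K$, define
$$
D(z,\boldsymbol q)=\mathbb E\Big\{\min_{k\le K}|\pi(\boldsymbol z_t,q_k)-\alpha|\ \Big|\ \boldsymbol z_{t-d}=z\Big\}.
$$
The integrand is a continuous function of $\boldsymbol z_t$. It is not identically zero, since otherwise the half-lines $(-\infty,q_k]$ with finite $q_k$ would form a conditionally valid raw rule. Given $\boldsymbol z_{t-d}$, the state $\boldsymbol z_t$ has a positive density on $\mathbb R^d$. Thus $D>0$ everywhere.

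Dominated convergence also shows that $D$ is jointly continuous. By compactness, $\min_{\boldsymbol q}D(z,\boldsymbol q)>0$ for every $z$. Set
$$
\kappa_K=\mathbb E\min_{\boldsymbol q}D(\boldsymbol z_0,\boldsymbol q)>0.
$$
For $\mathcal F_{t-d}$-measurable $q_1,\dots,q_K$, the Markov property and stationarity give $\mathbb E\min_k|\pi(\boldsymbol z_t,q_k)-\alpha|\ge\kappa_K$. Finally,
$$
|\pi(\boldsymbol z_t,q)-\alpha|\ge\min_k|\pi(\boldsymbol z_t,q_k)-\alpha|-\min\Big\{1,\ \sigma^{-1}\min_k|q-q_k|\Big\}.
$$
Taking expectations proves the corollary. ∎
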